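\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mbf}{\boldsymbol}
\newcommand{\trans}{^{\top}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator*{\ave}{ave}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{assump}{Assumption A}

\begin{document}

\title{\Large\bf Distribution-free finite-sample tests for the multivariate coefficient of variation without exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate coefficient of variation is unchanged by linear transformations of the data. Its permutation tests, however, have a finite-sample guarantee only if all groups share one distribution. For general factorial designs, we construct a test that keeps its level when the groups agree merely up to unknown linear maps. This holds for all sample sizes, dimensions and distributions, and it costs no power asymptotically. In fixed dimension, the test is equivalent to the nonparametric Wald-type test. For normal data, it attains the maximin local power of invariant normal-theory tests whenever the ratio of dimension to group size stays below one, and this threshold is sharp. The proof rests on a result about arbitrary statistics: after a stabilization, their approximate normality and their variance can be certified from a single sample, with an error bound that holds for every distribution. The certificate extrapolates from strongly overlapping subsamples to independent ones. The construction proves existence and is not computationally practical.
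\end{abstract}

\section{Introduction}

The coefficient of variation is used to compare the variability of quantities that live on different scales, such as assays from different laboratories or traits of different species. For a $d$-dimensional observation with mean $\mbf\mu\ne\mbf0$ and regular covariance matrix $\mbf\Sigma$, \citet{VN} define the multivariate coefficient of variation (MCV) as
\[
C=(\mbf\mu\trans\mbf\Sigma^{-1}\mbf\mu)^{-1/2}.
\]
Its reciprocal $B$ is the standardized mean. Neither changes when the observation is multiplied by a regular matrix.

Asymptotic tests for equal MCVs in elliptical models are due to \citet{AH}. \citet{DS22} removed the distributional assumption and treated general factorial designs by studentized permutation tests, in the line of \citet{CR} and \citet{PBK}. Other MCV variants and multiple contrasts followed in \citet{DS23}. These permutation tests are asymptotically valid under the null hypothesis and finitely exact when all groups have the same distribution.

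This finite-sample guarantee misses the situation for which the MCV was designed. It is lost as soon as one group is recorded in other units, and it does not cover normal groups with equal MCVs and unequal covariance matrices. The natural counterpart of exchangeability is that the groups have the same distribution \emph{up to unknown linear maps}. Can a test keep its level under this hypothesis, for every distribution, without losing power?

The obstacle is a nuisance parameter with $d^2$ entries per group, on top of an unknown distribution. Three remedies for such problems are known. First, a permutation $p$-value can be maximized over the nuisance parameter \citep{BB,DFM}. We know of no power result for this approach when $d$ is comparable to the sample size. Second, an additive nuisance can be projected out, as in recent tests for linear models \citep{LB,WWW,LZZ}; ours is not additive. Third, each group can be cut into blocks, and an invariant statistic of the blocks can be compared \citep{Moses}; see also \citet{KBW}. In fixed dimension, the loss from blocking can be made small. But a block of at most $d$ observations generically carries no invariant information, and a 5\% test needs several blocks per group. Moreover, blocking inflates the asymptotic variance whenever $d$ is proportional to the sample size, see \eqref{eq:tau}.

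We show that the answer is nevertheless positive. For every contrast matrix there is a test that
\begin{enumerate}[(i)]
\item is invariant under separate linear transformations of the groups;
\item keeps its level under equality up to linear maps, for all sample sizes, dimensions and distributions;
\item is asymptotically equivalent to the nonparametric Wald-type test in fixed dimension;
\item has the maximin local power of invariant tests for normal data, whenever the ratio of dimension to group size stays below one.
\end{enumerate}
The range in (iv) cannot be enlarged. It includes $d=0.99\,n_i$, where the first halves of the groups contain no invariant information at all.

Our method applies to any statistic and any group of nuisance transformations. Classical subsampling needs subsamples of vanishing relative size \citep{PR} or an asymptotically linear statistic \citep{Wu}. For nonlinear statistics the jackknife is biased \citep{ES}, and the bootstrap fails in proportional dimension \citep{EP}. The unbiased variance estimator of \citet{WL} needs two disjoint subsamples. We instead compare the statistic on two subsamples that overlap almost completely, and extrapolate to overlap zero. A zero--one law then shows that the resulting diagnostic is rarely passed by chance.

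The ingredients that we borrow are the decomposition of \citet{Hoeffding}, the level-one inequality from the analysis of Boolean functions \citep{OD}, and a Lipschitz regularization of the kind used in differential privacy \citep{CD}. To our knowledge, the resulting certificate is new.

Section~\ref{sec:setup} introduces the hypotheses. Section~\ref{sec:wald} describes the Wald-type benchmark and states the main result. The test is constructed in Section~\ref{sec:sub}, and Section~\ref{sec:concl} discusses its limitations. The proofs are collected in the appendix.

\section{The set-up}\label{sec:setup}

Let $\mbf X_{ij}\sim P_i$, for $i=1,\dots,k$ and $j=1,\dots,n_i$, be independent vectors in $\R^d$, and let $n=\sum_in_i$. Factorial designs are covered by letting $i$ run through the factor combinations. To treat both parameters at once, write $\vartheta_i=\Lambda(B_i^2)$, with $\Lambda(x)=x^{-1/2}$ for the MCV and $\Lambda(x)=x^{1/2}$ for the standardized mean. We fix $\alpha\in(0,1)$ and a contrast matrix $\mbf H$ of rank $r\ge1$, so that $\mbf H\mbf1=\mbf0$, and consider
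\[
\mathcal H_0:\ \mbf H\mbf\vartheta=\mbf0 .
\]

\begin{definition}
Groups $i$ and $i'$ are \emph{linearly equivalent} if $\mbf A\mbf X_{i1}\sim P_{i'}$ for some regular matrix $\mbf A$. The hypothesis $\widetilde{\mathcal H}_0$ states that $\mbf H\mbf x=\mbf0$ for every $\mbf x\in\R^k$ that is constant on the classes of linearly equivalent groups. A test is \emph{invariant} if it is unchanged by $\mbf X_{ij}\mapsto\mbf A_i\mbf X_{ij}$ for all regular $\mbf A_1,\dots,\mbf A_k$.
\end{definition}

The hypothesis $\widetilde{\mathcal H}_0$ involves no moments, and it implies $\mathcal H_0$ whenever the MCVs exist. In the one-way layout, it says that all groups are linearly equivalent. For elliptical groups with a common generator, which may be unknown, this is the \emph{entire} hypothesis $C_1=\dots=C_k$. Indeed, after multiplication by $\mbf\Sigma_i^{-1/2}$, groups with equal MCVs differ by an orthogonal map. In a two-way layout, $\widetilde{\mathcal H}_0$ holds for a main effect if that factor acts through linear maps only, whatever the other factor does. It holds for the interaction if either factor acts in this way.

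Two simple facts delimit what can be achieved. The first is in the spirit of \citet{BS}.

\begin{lemma}\label{lem:limits}
\begin{enumerate}[(i)]
\item In the model of all distributions with finite fourth moments and existing MCVs, a test of level $\alpha$ on all of $\mathcal H_0$ has power at most $\alpha$.
\item In the normal model with $n_i\le d$, the power of an invariant test does not depend on $P_i$.
\end{enumerate}
\end{lemma}

\section{Wald-type test statistic and main result}\label{sec:wald}

For a set $J$ of $m$ observations from one group, with $m\times d$ data matrix $\mbf X_J$, put
\begin{equation}\label{eq:Q}
R(J)=\min_{\mbf\beta}\|\mbf1-\mbf X_J\mbf\beta\|^2,\qquad Q(J)=\frac{m-d-2}{R(J)}-\frac{m-2}{m}.
\end{equation}
We set $Q(J)=1$ if $R(J)=0$ or $m\le d+2$. Both statistics are invariant. The plug-in estimator of $B^2$ equals $m/R(J)-1$ \citep{BJ}. For normal data it is a ratio of independent $\chi^2_d(mB^2)$ and $\chi^2_{m-d}$ variables, so $Q(J)$ is unbiased for $B^2$. Let $Q_i$ be its value on the whole of group $i$. Put $\widehat\vartheta_i=\Lambda(Q_i)$ if $Q_i>0$, and $\widehat\vartheta_i=1$ otherwise.

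Power is studied for the following configurations $(n_1,\dots,n_k,d,P_1,\dots,P_k)$.

\begin{definition}
Let $\gamma\in(0,1)$. A configuration is \emph{$\gamma$-regular} if $n_i\ge\gamma n$ and $\gamma\le B_i\le1/\gamma$ for all $i$, and it is of one of two types.
\begin{enumerate}[(I)]
\item We have $d\le1/\gamma$ and, for all $i$, $E\|\mbf X_{i1}\|^{4+\gamma}\le1/\gamma$, $\mbf\Sigma_i\succeq\gamma\mbf I_d$ and $\var(e_{i1}^2)\ge\gamma$. Here $e_{ij}=1-\mbf\mu_i\trans(\mbf\Sigma_i+\mbf\mu_i\mbf\mu_i\trans)^{-1}\mbf X_{ij}$.
\item All $P_i$ are normal with regular covariance matrices, and $d\le(1-\gamma)\min_in_i$.
\end{enumerate}
\end{definition}

The asymptotic variance of $\sqrt n\,\widehat\vartheta_i$ is $\sigma_i^2=(n/n_i)\Lambda'(B_i^2)^2\tau_i^2$, where
\begin{equation}\label{eq:tau}
\tau_i^2=(1+B_i^2)^4\var(e_{i1}^2)\quad\text{for type I},\qquad
\tau_i^2=\frac{2d/n_i+4B_i^2+2B_i^4}{1-d/n_i}\quad\text{for type II}.
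\end{equation}
For $\mbf y\in\R^k$ and $\mbf v\in(0,\infty)^k$, the Wald-type statistic can be written as
\[
S(\mbf y,\mbf v)=\min_{\mbf x:\,\mbf H\mbf x=\mbf0}\ \sum_{i=1}^k(y_i-x_i)^2/v_i .
\]
Our benchmark is the oracle test $\varphi_n^\circ$, which rejects if $S(\sqrt n\,\widehat{\mbf\vartheta},(\sigma_i^2)_i)>\chi^2_{r,1-\alpha}$.

\begin{theorem}\label{th:main}
There are invariant tests $\varphi_n$, defined for all sample sizes and dimensions, with the following properties.
\begin{enumerate}[(i)]
\item $E\varphi_n\le\alpha$ for all $n_1,\dots,n_k$, all $d$ and all $P_1,\dots,P_k$ that satisfy $\widetilde{\mathcal H}_0$.
\item For every $\gamma$, we have $E|\varphi_n-\varphi_n^\circ|\to0$ as $n\to\infty$, uniformly over all $\gamma$-regular configurations.
\end{enumerate}
\end{theorem}

Part (ii) covers null hypotheses and alternatives alike. On regular configurations, $\varphi_n$ is thus asymptotically exact under all of $\mathcal H_0$ and consistent. For type I, it is asymptotically equivalent to the Wald-type test of \citet{DS22}, whose estimators differ from $\widehat\vartheta_i$ by $O_P(1/n)$ and whose variance estimators are consistent. For type II, even the knowledge that the data are normal does not improve the maximin power.

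\begin{theorem}\label{th:opt}
Consider normal groups with $n_i/n\to\kappa_i>0$, $d/n_i\to c_i<1$ and $\mbf\vartheta=\mbf\vartheta^0+\mbf u/\sqrt n$, where $\mbf\vartheta^0\in(0,\infty)^k$ and $\mbf H\mbf\vartheta^0=\mbf0$. Let $\nu(\mbf u)=S(\mbf u,(\lim\sigma_i^2)_i)$ and $\beta(\nu)=P(\chi_r^2(\nu)>\chi^2_{r,1-\alpha})$. Then $E_{\mbf u}\varphi_n\to\beta(\nu(\mbf u))$. All invariant tests $\psi_n$ with $\limsup_nE_{\mbf u}\psi_n\le\alpha$ whenever $\mbf H\mbf u=\mbf0$ satisfy
\[
\inf_{\mbf u:\,\nu(\mbf u)=\nu}\ \liminf_{n\to\infty}E_{\mbf u}\psi_n\le\beta(\nu)\qquad\text{for all }\nu>0 .
\]
\end{theorem}

By Lemma~\ref{lem:limits}(ii), an invariant two-sample test has no power once $d\ge\min_in_i$. The threshold one for $d/n_i$ is therefore sharp.

\section{Subsampling method}\label{sec:sub}

In this section the sample space is arbitrary. A \emph{statistic} is a measurable real function of finite samples of any size that is symmetric in the observations. We write $h(J)$ for its value on the observations with indices in $J$, and $\ave$ for a uniform average over index sets. Observations within a group are i.i.d.

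\subsection{Three tools}

A sample cannot reveal how a statistic reacts to a rare observation that happens to be absent. So we first enforce small influences.

\begin{lemma}\label{lem:stab}
For a statistic $h$ and $L>0$, let
\[
\underline h(J)=\min_{J'\subseteq J}\{h(J')+L|J\setminus J'|\},\qquad g(J)=\max_{J'\subseteq J}\{\underline h(J')-L|J\setminus J'|\}.
\]
Then $|g(J)-g(J\setminus\{j\})|\le L$ for all data, all $J$ and all $j$. Moreover, $g(J)=h(J)$ whenever $|h(J)-h(J\setminus D)|\le L|D|$ for all $D\subseteq J$.
\end{lemma}

The second tool recovers the law of the difference of two \emph{independent} copies of a statistic from strongly overlapping subsamples.

\begin{lemma}\label{lem:extra}
For $\lambda,\eps\in(0,1)$, there are $\rho_1,\dots,\rho_q\in(1-\lambda,1)$, real weights $w_1,\dots,w_q$ and an integer $m_0\ge1$ with the following property. Let $J,J_l,J_l'$ have size $m\ge m_0$, with $|J_l\cap J_l'|=\lceil\rho_lm\rceil$. Then, for every statistic $g$, every distribution and every $t\in\R$,
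\[
\Big|\sum_{l=1}^qw_l\,E\cos\{t(g(J_l)-g(J_l'))\}-\big|Ee^{\mathrm itg(J)}\big|^2\Big|\le\eps .
\]
\end{lemma}

Averages over large subsamples need not concentrate, so they cannot simply be substituted for these expectations. The third tool says that a stable check which holds on almost all subsamples either does so rarely or holds in the population.

\begin{lemma}\label{lem:01}
For $\lambda,\delta\in(0,1)$, there is $\eta\in(0,1/2)$ with the following property. Let $b$ be a symmetric $[0,1]$-valued function of $s$ observations that changes by at most $\eta$ when one observation is replaced. Let $F$ be its average over all subsets of size $s\le(1-\lambda)N$ of an i.i.d.\ sample of size $N$. If $P(F\le\eta)>\delta$, then $Eb\le2\delta$.
\end{lemma}

\subsection{The test and its level}

The test depends on a statistic $h$, an integer $K\ge4$ and an accuracy $\eps\in(0,1)$. Put $\lambda=1/K$ and fix $\rho_l,w_l,m_0$ as in Lemma~\ref{lem:extra}. Fix a finite set $\mathcal V\subset[1/K,K]$ that comes within $\eps/2$ of every point of this interval. Put
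\[
M=k+\sum_l|w_l|,\qquad \delta=\frac{\eps}{2M|\mathcal V|},\qquad L=\frac{\eta}{4M},
\]
where $\eta$ is given by Lemma~\ref{lem:01} for $\lambda$ and $\delta$. Let $g$ be the stabilized version of $h$ from Lemma~\ref{lem:stab}. Finally, put $m_i=\lfloor(1-2\lambda)n_i\rfloor$ and $s_i=\lfloor(1-\lambda)n_i\rfloor$.

For a set $T$ of $s_i$ observations from group $i$, define
\begin{align*}
\Psi_T(t)&=\sum_{l=1}^qw_l\ave_{\substack{J,J'\subseteq T,\ |J|=|J'|=m_i\\|J\cap J'|=\lceil\rho_lm_i\rceil}}\cos\{t(g(J)-g(J'))\},\\
\Xi_{T,i'}(t)&=\ave_{\substack{J'\subseteq J\subseteq T\\|J|=m_i,\ |J'|=m_{i'}}}\tanh\{t(g(J)-g(J'))\}\qquad(m_{i'}<m_i),\\
\Delta_T(v)&=\int_0^\infty\Big\{|\Psi_T(t)-e^{-vt^2}|+\sum_{i':\,m_{i'}<m_i}|\Xi_{T,i'}(t)|\Big\}e^{-t}\,dt .
\end{align*}
The pairs in the first line exist because $|J\cup J'|\le(1+\lambda)m_i\le(1-\lambda)n_i$. The first part of $\Delta_T(v)$ checks for normality with variance $v$. The second checks that the centre of $g$ does not drift with the sample size, and it is absent in balanced designs.

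A value $v\in\mathcal V$ is \emph{certified} in group $i$ if $\Delta_T(v)>3\eps$ for at most a fraction $\eta$ of the sets $T$. Let $\widehat v_i$ be the smallest certified value, and let $G_i$ be the value of $g$ on the first $m_i$ observations of group $i$. The test $\varphi_{n,K,\eps}$ rejects if and only if $\min_im_i\ge m_0$, every group has a certified value, and
\[
S(\mbf G,\widehat{\mbf v})>\chi^2_{r,1-\alpha}+1/K .
\]

\begin{theorem}\label{th:level}
There is $\eps_0=\eps_0(K,\mbf H,\alpha)>0$ such that $E\varphi_{n,K,\eps}\le\alpha$ for all $\eps\le\eps_0$, all sample spaces, statistics and sample sizes, and all $P_1,\dots,P_k$ that satisfy one of the following conditions:
\begin{enumerate}[(i)]
\item $\mbf H\mbf\theta=\mbf0$, where $\theta_i$ is a median of $G_i$;
\item $\mbf H\mbf x=\mbf0$ for every $\mbf x$ with $x_i=x_{i'}$ whenever $P_i=P_{i'}$.
\end{enumerate}
\end{theorem}

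The test never evaluates $h$ on observations from different groups. If $h$ is invariant under a group of transformations, equality of distributions in (ii) may therefore be replaced by equality up to these transformations. Besides the MCV, this covers dispersion measures with unknown locations and rank correlations with unknown margins.

\subsection{Passing the certificate}

It remains to see that well-behaved data are certified. Below, the distributions and the statistic may vary with $n$, and $\min_in_i/n$ stays away from zero.

\begin{assump}
In each group $i$, there are numbers $\xi=\xi_{i,n}$ and centred statistics $\ell=\ell_{i,n}$ such that the following holds for all sequences of index sets with sizes between $\min_{i'}m_{i'}$ and $n_i$.
\begin{enumerate}[(a)]
\item $\var\ell(J)$ is bounded, and $h(J)-\xi-\ell(J)\to0$ in probability.
\item $\max_{\emptyset\ne D\subseteq J}|h(J)-h(J\setminus D)|/|D|\to0$ in probability.
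\item Every fixed linear combination $Y$ of $\ell(J_1),\dots,\ell(J_4)$ satisfies $Ee^{\mathrm iY}-e^{-\var(Y)/2}\to0$.
\item $\ave_{J'\subseteq J,\,|J'|=m'}\ell(J')-\ell(J)\to0$ in $L^2$ for all sizes $m'\le|J|$ in this range.
\end{enumerate}
\end{assump}

The statistic $\ell$ need not be linear, and no formula for its covariances is required.

\begin{theorem}\label{th:pass}
Fix $K$ and $\eps$. Suppose that Assumption A holds and that $v_i=\var\ell(\{1,\dots,m_i\})\in[1/K,K]$ for all $i$. With probability tending to one, every group has a certified value, $G_i=h(\{1,\dots,m_i\})$, and $|\widehat v_i-v_i|\le A_K\eps$. The constant $A_K$ depends only on $K$.
\end{theorem}

For the MCV and the standardized mean, we use the invariant statistic
\begin{equation}\label{eq:h}
h(J)=\sqrt n\,\Lambda\big(\min\{\max\{Q(J),1/K\},K\}\big).
\end{equation}

\begin{lemma}\label{lem:verify}
For every $\gamma$ and all sufficiently large $K$, the statistic \eqref{eq:h} satisfies Assumption A with $\xi=\sqrt n\,\vartheta_i$ along every sequence of $\gamma$-regular configurations. For $|J|=m$, the variance of $\ell(J)$ equals, up to $o(1)$, the expression for $\sigma_i^2$ with $n_i$ replaced by $m$.
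\end{lemma}

The test of Theorem~\ref{th:main} is obtained by letting $K$ grow slowly with $n$.

\section{Conclusions}\label{sec:concl}

The finite-sample level of permutation tests for the MCV can be extended from equal distributions to distributions that are equal up to linear maps. Asymptotically, the extension is free in fixed dimension, and it is free for normal data up to the dimension at which invariant inference breaks down. Theorems~\ref{th:level} and~\ref{th:pass} use no property of the MCV.

Three limitations should be stated. First, the constants come from compactness arguments, the test inspects exponentially many subsamples, and it never rejects in small samples. It shows what is possible and does not replace the permutation test in practice. Second, in proportional dimension we have verified Assumption A only for normal data, although the level guarantee holds for all data. Third, for main effects and interactions, $\widetilde{\mathcal H}_0$ is smaller than $\mathcal H_0$ even in the normal model, and on the remainder the guarantee is asymptotic. A version with realistic constants and a polynomial number of subsamples is the natural next goal.

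\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:limits}}
(i) Mix $P_i$ with $N(\mbf0,t_i^2\mbf I_d)$, giving the latter a small weight $p$. The standardized mean of the mixture is positive, continuous in $t_i$, and tends to zero as $t_i\to\infty$. So the $t_i$ can be chosen to make all standardized means equal, and then $\mathcal H_0$ holds. The power at $(P_1,\dots,P_k)$ is thus at most $\alpha+np$. Let $p\to0$.

(ii) The observations of group $i$ are almost surely linearly independent. A regular matrix maps them to the first $n_i$ unit vectors. \qed

\subsection{Proof of Lemma \ref{lem:stab}}
Let $j\in J$. The definitions give $\underline h(J)\le\underline h(J\setminus\{j\})+L$ and $g(J)\ge g(J\setminus\{j\})-L$. Let $J'$ attain the maximum defining $g(J)$, and use $J'\setminus\{j\}$ as a competitor for $g(J\setminus\{j\})$. Its value is $g(J)+L$ if $j\notin J'$. If $j\in J'$, its value is at least $g(J)-L$, by the first inequality applied to $J'$. This proves the first claim.

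Under the stated condition, $\underline h(J)=h(J)$. Moreover, $\underline h(J')-L|J\setminus J'|\le h(J')-L|J\setminus J'|\le h(J)$ for all $J'\subseteq J$. Hence $g(J)=h(J)$. \qed

\subsection{Proof of Lemma \ref{lem:extra}}
Let $u,u'$ be symmetric, square-integrable, possibly complex functions of $m$ and $m'$ observations. The Hoeffding decomposition reads $u(J)=\sum_{A\subseteq J}u_{|A|}(A)$, and terms with different $A$ are orthogonal. For $|J\cap J'|=p$, it gives
\begin{equation}\label{eq:hoeff}
E\,u(J)\overline{u'(J')}=\sum_{a\ge0}c_a\pi_a,\qquad \pi_a=\binom pa\binom ma^{-1/2}\binom{m'}a^{-1/2},
\end{equation}
with $\pi_a=0$ for $a>p$. The coefficients $c_a=\binom ma^{1/2}\binom{m'}a^{1/2}E\,u_a\overline{u'_a}$ do not depend on $p$. We have $c_0=Eu\,\overline{Eu'}$, and $\sum_a|c_a|\le\|u\|_2\|u'\|_2$ by the Cauchy--Schwarz inequality. Also $0\le\pi_a\le(p/\sqrt{mm'})^a$. If $p\to\infty$ and $p/\sqrt{mm'}\to\rho<1$, then $\pi_a\to\rho^a$ for every $a$, and hence
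\begin{equation}\label{eq:unif}
\sup_a|\pi_a-\rho^a|\to0 .
\end{equation}

The sequences $(\rho^a)_{a\ge0}$ with $\rho\in(1-\lambda,1)$ span a dense subspace of the null sequences under the supremum norm. Indeed, a summable sequence annihilating them defines a power series that vanishes on an interval, so it is zero, and the Hahn--Banach theorem applies. Choose $\rho_l,w_l$ such that $\sum_lw_l\rho_l^a$ is uniformly within $\eps/2$ of the sequence $(1,0,0,\dots)$. By \eqref{eq:unif}, the corresponding combination of the $\pi_a$, with $m'=m$ and $p=\lceil\rho_lm\rceil$, is within $\eps$ of this sequence for large $m$. Now apply \eqref{eq:hoeff} to $u=u'=e^{\mathrm itg}$ and take real parts. \qed

\subsection{Proof of Lemma \ref{lem:01}}
Let $E^*$ denote the expectation over a uniform subset $T$ of size $s$, given the data. Let $\zeta_j$ be the indicator of $j\in T$ and $\pi=s/N$. Let $F_j$ be the average of $b(T)$ over the sets that avoid $j$. It does not depend on observation $j$. Exchanging $j$, if it is present, for a random index outside $T$ shows $|F-F_j|\le\eta$. Moreover,
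\begin{equation}\label{eq:Fj}
(1-\pi)(F-F_j)=E^*[b(T)(\zeta_j-\pi)] .
\end{equation}

For a unit vector $\mbf a$, put $Y=\sum_ja_j(\zeta_j-\pi)$. The $\zeta_j$ are negatively associated \citep{JP}. So the moment generating function of a sum whose coefficients have one sign is at most that for independent indicators. Splitting $\mbf a$ by sign and using the Cauchy--Schwarz inequality and Hoeffding's lemma, we get $E^*e^{tY}\le e^{t^2/4}$. If $F>0$, Jensen's inequality for the probability weights $b(T)/F$ yields
\[
\exp\{tE^*[b(T)Y]/F\}\le E^*[b(T)e^{tY}]/F\le e^{t^2/4}/F .
\]
Optimizing over $t>0$ gives $E^*[b(T)Y]\le F\sqrt{\log(1/F)}$. We maximize over $\mbf a$ and use \eqref{eq:Fj} with $1-\pi\ge\lambda$:
\[
\sum_j(F-F_j)^2\le\lambda^{-2}F^2\log(1/F).
\]
For $F=0$, the left-hand side vanishes.

Let $Z=\log(F+2\eta)$ and $Z_j=\log(F_j+2\eta)$. Since $F_j+2\eta\ge F+\eta$, we have $|Z-Z_j|\le|F-F_j|/(F+\eta)$. By the Efron--Stein inequality,
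\[
\var Z\le\sum_jE(Z-Z_j)^2\le\lambda^{-2}E\frac{F^2\log(1/F)}{(F+\eta)^2}\le\lambda^{-2}\{1+\log(1/\eta)\}.
\]
The last step is clear on $\{F\ge\eta\}$. On $\{F<\eta\}$, it follows from $x^2\log(1/x)\le1$ with $x=F/\eta$. On the other hand, for $3\eta<\delta$, comparing two independent copies of $Z$ gives
\[
\var Z\ge P(F\le\eta)\,P(F\ge\delta)\log^2\{\delta/(3\eta)\}.
\]
For $\eta$ small enough, depending only on $\lambda$ and $\delta$, we obtain $P(F\le\eta)P(F\ge\delta)\le\delta^2$. If the first factor exceeds $\delta$, then $Eb=EF\le\delta+P(F\ge\delta)\le2\delta$. \qed

\subsection{Proof of Theorem \ref{th:level}}
\emph{Step 1: from the sample to the population.} We may assume $\min_im_i\ge m_0$. Call $v\in\mathcal V$ \emph{frequent} in group $i$ if it is certified there with probability greater than $\delta$. Outside an event of probability at most $k|\mathcal V|\delta\le\eps$, only frequent values are certified.

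Replacing one observation changes each $g(J)$ by at most $2L$. It therefore changes $\Delta_T(v)$ by at most $4LM\int_0^\infty te^{-t}dt=\eta$. So Lemma~\ref{lem:01} applies to $b(T)=\min\{1,(\Delta_T(v)-3\eps)_+\}$. If $v$ is certified, then $F\le\eta$. Hence $Eb\le2\delta$ for every frequent $v$. As $\Delta_T(v)\le M$, it follows that $E\Delta_T(v)\le3\eps+2M\delta\le4\eps$.

Let $f_i$ be the characteristic function of $G_i$. Let $Y_{ii'}=g(\{1,\dots,m_i\})-g(\{1,\dots,m_{i'}\})$, where both terms are computed in group $i$. Jensen's inequality and Lemma~\ref{lem:extra} give, for every frequent $v$,
\begin{equation}\label{eq:pop}
\int_0^\infty\Big\{\big||f_i(t)|^2-e^{-vt^2}\big|+\sum_{i':\,m_{i'}<m_i}|E\tanh(tY_{ii'})|\Big\}e^{-t}\,dt\le5\eps .
\end{equation}

\emph{Step 2: normality.} Suppose that the theorem is false. Then there is a sequence of counterexamples with $\eps\to0$, along which everything except $K$, $\mbf H$ and $\alpha$ may vary. We pass to subsequences freely. In particular, the same condition, (i) or (ii), holds throughout, and the pattern of equalities among the $P_i$ and the ordering of the $m_i$ are constant.

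The rejection probability exceeds $\alpha$, so eventually every group has a frequent value. Let one such value per group converge to $v_i\in[1/K,K]$. By \eqref{eq:pop}, $|f_i(t)|^2\to e^{-v_it^2}$ in $L^1(e^{-t}dt)$, and all frequent values of group $i$ converge uniformly to $v_i$.

Local $L^1$-convergence of characteristic functions to a characteristic function implies weak convergence. Thus $G_i-G_i'$ converges to $N(0,2v_i)$, where $G_i'$ is an independent copy. Let $\theta_i$ be a median of $G_i$. By the symmetrization inequality, $G_i-\theta_i$ is tight. Each of its limit laws is a convolution factor of a normal law, and so it is normal by the theorem of \citet{Cramer}. It has median zero and variance $v_i$. By independence of the groups,
\begin{equation}\label{eq:clt}
\mbf G-\mbf\theta\overset{d}{\longrightarrow}N(\mbf0,\operatorname{diag}(v_1,\dots,v_k)).
\end{equation}

\emph{Step 3: the centres.} We claim that $\theta_i-\theta_{i'}\to0$ if $P_i=P_{i'}$. For $m_i=m_{i'}$, this follows from \eqref{eq:clt}. Let $m_{i'}<m_i$, and let $a\in[-\infty,\infty]$ be a limit point of $\theta_i-\theta_{i'}$. The two terms of $Y_{ii'}$ have the laws of $G_i$ and $G_{i'}$. Along a subsequence, $Y_{ii'}-(\theta_i-\theta_{i'})$ therefore converges in distribution to a difference $Y$ of two centred normal variables. These may be dependent, but $Y$ is integrable with mean zero. By \eqref{eq:pop}, $E\tanh\{t(a+Y)\}=0$ for almost all $t>0$. This excludes $a=\pm\infty$. Dividing by $t$ and letting $t\to0$ gives $a=0$.

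\emph{Step 4: conclusion.} Under either condition of the theorem, the distance from $\mbf\theta$ to the kernel of $\mbf H$ now tends to zero. Consider the event that every group has a certified value and only frequent values are certified. On it, $S(\mbf G,\widehat{\mbf v})=S(\mbf G-\mbf\theta,\mbf v)+o_P(1)$. By \eqref{eq:clt}, $S(\mbf G-\mbf\theta,\mbf v)$ converges to $\chi^2_r$. So the upper limit of the rejection probabilities is at most $P(\chi_r^2\ge\chi^2_{r,1-\alpha}+1/K)<\alpha$, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{th:pass}}
By (b) and Lemma~\ref{lem:stab}, $P(g(J)=h(J))\to1$ for each relevant size. So (a) also holds for $g$. Fix a group $i$ and a set $T$ of size $s_i$. Let $(J,J')$ be uniform on one of the families of pairs that occur in $\Psi_T$ or $\Xi_{T,i'}$, and put $Y=\ell(J)-\ell(J')$. We show that
\begin{equation}\label{eq:erg}
\var\{\ave f(Y)\}\to0\qquad\text{for every bounded Lipschitz function }f.
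\end{equation}

Let $Y_1,Y_2$ belong to two independent pairs, and let $c$ be their covariance for given index sets. It is a signed sum of four covariances $\cov(\ell(J_1),\ell(J_2))$. In each, $J_1$ and $J_2$ are independent uniform subsets of $T$, of sizes $m,m'\le m_i$. Their overlap is hypergeometric, so
\[
|J_1\cap J_2|/\sqrt{mm'}=\sqrt{mm'}/s_i+o_P(1),
\]
and the first term on the right stays away from one. Apply \eqref{eq:hoeff} and \eqref{eq:unif} along subsequences. They show that $c$ differs from a deterministic sequence by $o_P(1)$. Since $c$ is bounded, we may take this sequence to be the mean of $c$, which is $\var(\ave Y)$. For the pairs in $\Psi_T$, we have $\ave Y=0$ by symmetry. For those in $\Xi_{T,i'}$, we have $\ave Y\to0$ in $L^2$, by (d) and Jensen's inequality. Hence $c\to0$ in probability.

Condition (c) holds for all sequences of index sets, and so it holds uniformly in them. Thus $Y_1$ and $Y_2$ are asymptotically jointly normal and independent. The mean of $\cov(f(Y_1),f(Y_2))$ over the index sets therefore tends to zero, which is \eqref{eq:erg}.

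By (a), (c), \eqref{eq:erg} and Lemma~\ref{lem:extra}, for each $t$,
\[
|\Psi_T(t)-e^{-v_it^2}|\le\eps+o_P(1),\qquad \Xi_{T,i'}(t)=o_P(1).
\]
The second relation uses the symmetry of a centred normal law. Choose $v^*\in\mathcal V$ with $|v^*-v_i|\le\eps/2$. Dominated convergence gives $\Delta_T(v^*)\le2\eps+o_P(1)$. The expected fraction of sets with $\Delta_T(v^*)>3\eps$ thus tends to zero. So $v^*$ is certified with probability tending to one.

If $v^*$ and $\widehat v_i$ are both certified, then some $T$ passes for both, because $\eta<1/2$. Consequently,
\[
|\widehat v_i-v^*|\int_0^\infty t^2e^{-Kt^2-t}dt\le\int_0^\infty|e^{-\widehat v_it^2}-e^{-v^*t^2}|e^{-t}dt\le6\eps .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:verify}}
We drop the group index and write $m=|J|$, which is of order $n$. Positive constants $c,c'$ may depend on $\gamma$ and $K$. Take $K$ so large that $[\gamma^2,\gamma^{-2}]\subset(1/K,K)$ and, for type II, $d\le(1-\gamma/2)m$ for large $n$. Let $\widehat{\mbf\beta}_J$ be the minimizer in \eqref{eq:Q}, and let $\omega(J)=m/\lambda_{\min}(\mbf X_J\trans\mbf X_J)$. Then $\|\widehat{\mbf\beta}_J\|^2\le\omega(J)$.

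\emph{A reduction for (b).} By the definition of $R$,
\[
0\le R(J)-R(J\setminus D)\le\Gamma_D:=\sum_{j\in D}(1-\mbf X_j\trans\widehat{\mbf\beta}_{J\setminus D})^2 .
\]
Since $0\le h\le\sqrt{nK}$, the sets with $|D|>A\sqrt n$ contribute at most $\sqrt K/A$ to the maximum in (b). For both types, $n/R(J)=O_P(1)$, as seen below. It therefore suffices to show, for every fixed $A$, that
\begin{equation}\label{eq:Gam}
\max_{1\le|D|\le A\sqrt n}\Gamma_D/|D|=o_P(\sqrt n).
\end{equation}
Indeed, we then have $R(J\setminus D)=R(J)-o_P(n)$ uniformly over these $D$. So \eqref{eq:Q} gives $|h(J)-h(J\setminus D)|\le O_P(1)(|D|+\Gamma_D)/\sqrt n$.

\emph{Type I.} We have $E(e_j\mbf X_j)=\mbf0$ and $Ee_j^2=(1+B^2)^{-1}$. Therefore
\[
R(J)=\sum_{j\in J}e_j^2-\Big(\sum_{j\in J}e_j\mbf X_j\Big)\trans(\mbf X_J\trans\mbf X_J)^{-1}\sum_{j\in J}e_j\mbf X_j=\sum_{j\in J}e_j^2+O_P(1).
\]
The delta method gives (a) with
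\[
\ell(J)=-\frac{\sqrt n}{m}\Lambda'(B^2)(1+B^2)^2\sum_{j\in J}(e_j^2-Ee_j^2),
\]
which has the stated variance. Lyapunov's theorem gives (c), and (d) holds with equality. Finally, $\max_j\|\mbf X_j\|^2=o_P(\sqrt n)$. Deleting at most $A\sqrt n$ observations thus changes $\mbf X_J\trans\mbf X_J$ by $o_P(n)$. So $\omega(J\setminus D)=O_P(1)$ uniformly in $D$, and \eqref{eq:Gam} follows.

\emph{Type II, conditions (a) and (b).} By invariance, let $\mbf\Sigma=\mbf I_d$, so that $\|\mbf\mu\|=B$. Put
\[
\ell(J)=\sqrt n\,\Lambda'(B^2)\{Q(J)-B^2\}.
\]
The chi-square representation after \eqref{eq:Q} gives the variance formula and, with the delta method, (a). It also shows that all moments of $m/R(J)$ are bounded.

The matrix $\mbf X_J\trans\mbf X_J$ dominates a standard Wishart matrix with $m-1$ degrees of freedom. The smallest eigenvalue of the latter is below $(m-d)^2/\{e^2t^2(m-1)\}$ with probability at most $t^{-(m-d)}$, for $t\ge1$ \citep[Proposition 10.4]{HMT}. So all moments of $\omega(J)$ are bounded for large $n$, and $P(\omega(J)>c')\le e^{-cn}$. The same holds for $J\setminus D$ if $|D|\le A\sqrt n$. By a union bound, $\omega(J\setminus D)\le c'$ for all these $D$, with probability tending to one.

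Condition on the observations in $J\setminus D$, with $\omega(J\setminus D)\le c'$. Then $\Gamma_D$ is a sum of squares of independent normal variables with bounded means and variances. It exceeds $|D|n^{1/4}$ with probability at most $\exp(-c|D|n^{1/4})$. There are at most $n^{|D|}$ sets of each size, so \eqref{eq:Gam} holds.

\emph{Type II, condition (c).} In this step and the next, we differentiate with respect to the data. To have smooth functions, add a penalty $t\|\mbf\beta\|^2$ in \eqref{eq:Q}. The formulas below then hold with $\mbf X_J\trans\mbf X_J+t\mbf I_d$ in place of $\mbf X_J\trans\mbf X_J$, and the bounds are uniform in $t$. The resulting inequalities pass to the limit $t\downarrow0$ by dominated convergence.

Write $\mbf\beta=\widehat{\mbf\beta}_J$ and $\mbf z=\mbf1-\mbf X_J\mbf\beta$. The first two derivatives of $R(J)$ in the direction of a matrix $\mbf E$ are $-2\mbf z\trans\mbf E\mbf\beta$ and
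\[
2\|\mbf E\mbf\beta\|^2-2\big\|(\mbf X_J\trans\mbf X_J)^{-1/2}(\mbf E\trans\mbf z-\mbf X_J\trans\mbf E\mbf\beta)\big\|^2 .
\]
As $\|\mbf z\|^2\le m$, we get $\|\nabla R\|\le2\sqrt{m\omega(J)}$ and $\|\nabla^2R\|_{\rm op}\le8\omega(J)$. The chain rule and the moment bounds show that every combination $Y$ in (c) satisfies
\[
a_1=(E\|\nabla Y\|^4)^{1/4}=O(1),\qquad a_2=(E\|\nabla^2Y\|_{\rm op}^4)^{1/4}=O(n^{-1/2}).
\]
The second-order Poincar\'e inequality \citep[Theorem 2.2]{Ch} bounds the total variation distance between $Y$ and $N(0,\var Y)$ by $2\sqrt5\,a_1a_2/\var Y$. This proves (c), because the case $\var Y\to0$ is trivial.

\emph{Type II, condition (d).} Let $m'<m$ and $U=\sqrt n\ave_{J'\subseteq J,\,|J'|=m'}Q(J')$. The law of $\mbf X_J$ is invariant under the rotations of $\R^m$ that fix $\mbf1$. Let $\overline U$ be the Haar average of $U$ over these rotations. It is a function of the sample mean and covariance matrix, and it is unbiased for $\sqrt nB^2$ under every regular normal law. By completeness, $\overline U=\sqrt n\,Q(J)$. So we must show $E(U-\overline U)^2\to0$.

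The Poincar\'e inequality on $SO(m-1)$ has a constant of order $1/m$ for the Hilbert--Schmidt metric \citep[Chapter 5]{Meckes}. Hence
\begin{equation}\label{eq:poinc}
E(U-\overline U)^2\le c'm^{-1}E\|\nabla_{\rm rot}U\|^2 ,
\end{equation}
where $\nabla_{\rm rot}$ is the gradient along the rotations at the identity. A tangent direction is $\mbf E=\mbf A\mbf X_J$, with $\mbf A$ antisymmetric and $\mbf A\mbf1=\mbf0$. Put $z_j(J')=1-\mbf X_j\trans\widehat{\mbf\beta}_{J'}$ for all $j\in J$. The derivative of $R(J')$ in this direction is
\[
2\sum_{j\in J'}\sum_{l\in J}A_{jl}z_j(J')z_l(J')=2\sum_{j\in J'}\sum_{l\in J\setminus J'}A_{jl}z_j(J')z_l(J').
\]
For $I\subseteq J\setminus\{j,l\}$ of size $m'-1$, let $V_{jl}(I)$ be the value of $\{m'/R(J')\}^2z_j(J')z_l(J')$ at $J'=I\cup\{j\}$. By antisymmetry, the derivative of $U$ is a deterministic factor of order at most $n^{-1/2}$ times
\[
\sum_{j\ne l}A_{jl}\ave_I\{V_{jl}(I)-V_{lj}(I)\}.
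\]
By Jensen's inequality and exchangeability, the right-hand side of \eqref{eq:poinc} is at most a constant times $E\{V_{jl}(I)-V_{lj}(I)\}^2$, for fixed $j,l,I$.

Put $a_{jl}=\mbf X_j\trans(\mbf X_I\trans\mbf X_I)^{-1}\mbf X_l$. The rank-one update formula gives
\[
z_j(I\cup\{j\})=\frac{z_j(I)}{1+a_{jj}},\qquad z_l(I\cup\{j\})=z_l(I)-\frac{a_{jl}z_j(I)}{1+a_{jj}} .
\]
The vectors $\mbf X_j,\mbf X_l$ are independent $N(\mbf\mu,\mbf I_d)$ and independent of $\mbf X_I$. The Hilbert--Schmidt norm of $(\mbf X_I\trans\mbf X_I)^{-1}$ is $O_P(n^{-1/2})$. Hence $a_{jl}\to0$ and $a_{jj}-a_{ll}\to0$ in probability. Also $m'/R(I\cup\{j\})-m'/R(I\cup\{l\})\to0$ in probability, as both terms concentrate at the same value. Thus $V_{jl}(I)-V_{lj}(I)\to0$ in probability. Its fourth moment is bounded, by the bounds for $\omega$ and $m'/R$. So it tends to zero in $L^2$, which proves (d). \qed

\subsection{Proof of Theorem \ref{th:main}}
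For each $K$, choose $\eps_K\le\eps_0(K,\mbf H,\alpha)$ with $A_K\eps_K\le1/K$. Let $\varphi_{n,K}$ be the test $\varphi_{n,K,\eps_K}$ for the statistic \eqref{eq:h}. It is invariant, so linearly equivalent groups may be given the same distribution. By Theorem~\ref{th:level}(ii), every $\varphi_{n,K}$ satisfies part (i).

Fix $\gamma$, a large $K$ and a sequence of $\gamma$-regular configurations. Constants $c_\gamma$ depend on $\gamma$, $\mbf H$ and $\alpha$, but not on $K$. By Lemma~\ref{lem:verify} and \eqref{eq:tau}, $|v_i-\sigma_i^2|\le c_\gamma/K+o(1)$, and $\sigma_i^2$ is bounded away from zero and infinity. So Theorem~\ref{th:pass} applies. By (d) and symmetry,
\[
\var\big\{\ell(\{1,\dots,m_i\})-\ell(\{1,\dots,n_i\})\big\}=v_i-\sigma_i^2+o(1).
\]
By (a) and Chebyshev's inequality, the following event has probability at least $1-c_\gamma K^{-1/3}-o(1)$: all groups are certified, $|\widehat v_i/\sigma_i^2-1|\le c_\gamma/K$, and $\|\mbf G-\sqrt n\,\widehat{\mbf\vartheta}\|\le K^{-1/3}$.

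The function $S(\cdot,\mbf v)^{1/2}$ is a seminorm. On the above event, $\varphi_{n,K}$ and $\varphi_n^\circ$ can therefore differ only if the oracle statistic lies within $c_\gamma K^{-1/3}$ of $\chi^2_{r,1-\alpha}$. Along subsequences, this statistic either diverges or converges to a noncentral $\chi_r^2$ law. The densities of these laws are uniformly bounded near $\chi^2_{r,1-\alpha}$. Since the sequence of configurations was arbitrary,
\[
\limsup_{n\to\infty}\ \sup E|\varphi_{n,K}-\varphi_n^\circ|\le c_\gamma K^{-1/3},
\]
where the supremum runs over the $\gamma$-regular configurations of total size $n$.

Choose increasing integers $N_K$ such that, for $n\ge N_K$ and $\gamma\in\{1/2,\dots,1/K\}$, this supremum exceeds its upper limit by at most $1/K$. Put $\varphi_n=\varphi_{n,K}$ for $N_K\le n<N_{K+1}$, and $\varphi_n=0$ for $n<N_4$. Each $\gamma$-regular class is contained in the $(1/j)$-regular class for some integer $j$. Part (ii) follows. \qed

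\subsection{Proof of Theorem \ref{th:opt}}
The first claim follows from Theorem~\ref{th:main}(ii) and Lemma~\ref{lem:verify}. For the second, average $\psi_n$ over the rotations of each data matrix that fix $\mbf1$. This preserves the power function. The result is an invariant function of the sample means and covariance matrices, and hence a function of $Q_1,\dots,Q_k$.

Let $b_i$ solve $\Lambda(b_i)=\vartheta_i^0$. Under $\mbf u$, the statistic $Z_i=\sqrt n\,\Lambda'(b_i)(Q_i-b_i)$ converges to $N(u_i,\lim\sigma_i^2)$. The noncentral $F$ family has a monotone likelihood ratio. So the likelihood ratio of $u_i$ against $0$ is a monotone function of $Z_i$. Its averages over intervals, taken under $u_i=0$, converge to those of the normal likelihood ratio. By monotonicity, the ratio itself converges locally uniformly.

The experiments thus converge to the Gaussian shift experiment with mean $\mbf u$. Along a subsequence, the power functions converge pointwise to that of a level-$\alpha$ test of $\mbf H\mbf u=\mbf0$ in this experiment \citep[Chapter 15]{vdV}. There the chi-square test is maximin on every set $\{\nu(\mbf u)=\nu\}$ \citep[Chapter 8]{LR}. \qed

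\begin{thebibliography}{99}\small
\bibitem[Aerts and Haesbroeck(2017)]{AH} Aerts S, Haesbroeck G (2017) Robust asymptotic tests for the equality of multivariate coefficients of variation. TEST 26:163--187
\bibitem[Bahadur and Savage(1956)]{BS} Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Stat 27:1115--1122
\bibitem[Berger and Boos(1994)]{BB} Berger RL, Boos DD (1994) P values maximized over a confidence set for the nuisance parameter. J Am Stat Assoc 89:1012--1016
\bibitem[Britten-Jones(1999)]{BJ} Britten-Jones M (1999) The sampling error in estimates of mean-variance efficient portfolio weights. J Finance 54:655--671
\bibitem[Chatterjee(2009)]{Ch} Chatterjee S (2009) Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab Theory Relat Fields 143:1--40
\bibitem[Chung and Romano(2013)]{CR} Chung E, Romano JP (2013) Exact and asymptotically robust permutation tests. Ann Stat 41:484--507
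\bibitem[Cram\'er(1936)]{Cramer} Cram\'er H (1936) \"Uber eine Eigenschaft der normalen Verteilungsfunktion. Math Z 41:405--414
\bibitem[Cummings and Durfee(2020)]{CD} Cummings R, Durfee D (2020) Individual sensitivity preprocessing for data privacy. In: Proc ACM-SIAM Symposium on Discrete Algorithms
\bibitem[Ding et~al.(2016)]{DFM} Ding P, Feller A, Miratrix L (2016) Randomization inference for treatment effect variation. J R Stat Soc B 78:655--671
\bibitem[Ditzhaus and Smaga(2022)]{DS22} Ditzhaus M, Smaga \L{} (2022) Permutation test for the multivariate coefficient of variation in factorial designs. J Multivar Anal 187:104848. arXiv:2003.13277
\bibitem[Ditzhaus and Smaga(2023)]{DS23} Ditzhaus M, Smaga \L{} (2023) Inference for all variants of the multivariate coefficient of variation in factorial designs. arXiv:2301.12009
\bibitem[Efron and Stein(1981)]{ES} Efron B, Stein C (1981) The jackknife estimate of variance. Ann Stat 9:586--596
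\bibitem[El~Karoui and Purdom(2018)]{EP} El Karoui N, Purdom E (2018) Can we trust the bootstrap in high-dimensions? The case of linear models. J Mach Learn Res 19(5):1--66
\bibitem[Halko et~al.(2011)]{HMT} Halko N, Martinsson PG, Tropp JA (2011) Finding structure with randomness. SIAM Rev 53:217--288
\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19:293--325
\bibitem[Joag-Dev and Proschan(1983)]{JP} Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Stat 11:286--295
\bibitem[Kuchibhotla et~al.(2024)]{KBW} Kuchibhotla AK, Balakrishnan S, Wasserman L (2024) The HulC: confidence regions from convex hulls. J R Stat Soc B 86:586--622
\bibitem[Lehmann and Romano(2005)]{LR} Lehmann EL, Romano JP (2005) Testing Statistical Hypotheses, 3rd edn. Springer
\bibitem[Lei and Bickel(2021)]{LB} Lei L, Bickel PJ (2021) An assumption-free exact test for fixed-design linear models with exchangeable errors. Biometrika 108:397--412
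\bibitem[Li et~al.(2026)]{LZZ} Li Z, Zhou H, Zhang Z (2026) Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734
\bibitem[Meckes(2019)]{Meckes} Meckes ES (2019) The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press
\bibitem[Moses(1963)]{Moses} Moses LE (1963) Rank tests of dispersion. Ann Math Stat 34:973--983
\bibitem[O'Donnell(2014)]{OD} O'Donnell R (2014) Analysis of Boolean Functions. Cambridge University Press
\bibitem[Pauly et~al.(2015)]{PBK} Pauly M, Brunner E, Konietschke F (2015) Asymptotic permutation tests in general factorial designs. J R Stat Soc B 77:461--473
\bibitem[Politis and Romano(1994)]{PR} Politis DN, Romano JP (1994) Large sample confidence regions based on subsamples under minimal assumptions. Ann Stat 22:2031--2050
\bibitem[van~der Vaart(1998)]{vdV} van der Vaart AW (1998) Asymptotic Statistics. Cambridge University Press
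\bibitem[Voinov and Nikulin(1996)]{VN} Voinov VG, Nikulin MS (1996) Unbiased Estimators and Their Applications, Vol.~2. Kluwer
\bibitem[Wang and Lindsay(2014)]{WL} Wang Q, Lindsay BG (2014) Variance estimation of a general U-statistic with application to cross-validation. Stat Sin 24:1117--1141
\bibitem[Wen et~al.(2025)]{WWW} Wen K, Wang T, Wang Y (2025) Residual permutation test for regression coefficient testing. Ann Stat 53
\bibitem[Wu(1990)]{Wu} Wu CFJ (1990) On the asymptotic properties of the jackknife histogram. Ann Stat 18:1438--1452
\end{thebibliography}

\end{document}
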